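\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mb}{\mathbf}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Fluid Limit for a Branching-type Overloaded Polling Network with Multi-gated Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the almost sure random fluid limit stated by Liu, Wang, Chu and Li for a cyclic polling network with Poisson arrivals, customer routing, multi-gated service and zero switch-over times. Each queue has load below one, the total load exceeds one, and the service times have a finite $x\log x$ moment. Gating indexes are deterministic or are drawn independently for each polled customer, so that the branching property holds. A counting identity for one visit shows that the queue lengths obey a linear recursion with summable errors. This removes the need for busy period moment estimates and for the Kesten--Stigum theorem. We also show that the stated limits at polling instants fail if a non-constant gating index is shared by all customers of a visit.
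\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

In a polling system, several queues share one server, which attends to them in turn. Such systems are standard models of communication, production and traffic (see \cite{BMW,LS} for surveys). When a served customer may join another queue instead of leaving, one speaks of a polling network \cite{SLF}. This paper concerns a cyclic network of $N\ge2$ queues with multi-gated service and total load $\rho>1$.

Much of the theory rests on the observation of Resing \cite{Resing} that, for many disciplines, the queue lengths at the beginnings of cycles form a multi-type branching process. Van der Mei \cite{Mei} used this in the heavy traffic regime $\rho\uparrow1$, whose study goes back to Coffman et al.\ \cite{CPR}. In overload the branching process is supercritical. Remerova, Foss and Zwart \cite{RFZ} found, for systems without routing, a fluid limit that is random and oscillates infinitely often near time zero. Liu, Wang, Chu and Li \cite{LWCL} carried the result over to networks. A later article of the same authors \cite{WLCL} considers general branching-type disciplines, which are not treated here.

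The proof in \cite{LWCL} follows \cite{RFZ} and quotes several steps from it. An $x\log x$ moment is established for busy periods, with the help of two auxiliary lemmas, and is transferred to the offspring of a cycle. Supercriticality is a separate lemma. The Kesten--Stigum theorem \cite{KS} is then applied, including the absolute continuity of its limit on $(0,\infty)$. Further arguments locate the polling instants, give pointwise convergence of the paths, and make that convergence uniform.

We prove the main results of \cite{LWCL}, Theorems 5.1 and 5.2 there, with all their constants and the law of the random factor, under the same assumptions on loads and service times. The proof is shorter for three reasons.
\begin{enumerate}
\item The fluctuation of a visit is written as a sum of centred contributions of \emph{single services} and initial labels, see \eqref{eq-visit}. The moment assumption applies to these directly. Of the number of services in a visit we need only the mean.
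\item The resulting bound gives convergence by solving a linear recursion. One application of L\'evy's zero--one law then shows that, on survival, the limit is positive and has no atoms.
\item Up to $o(t)$, the queue length is the integral of a drift that depends only on the position of the server. This locates all polling instants at once, and uniform convergence follows from bounded convergence.
\end{enumerate}
Beyond elementary probability, we use the strong law of large numbers, Perron's theorem and L\'evy's zero--one law. No limit theorem for branching processes and no lemma of \cite{LWCL,RFZ} is assumed.

Several ingredients are borrowed. Truncation at a geometrically growing level, combined with a telescoping sum, is a classical route to the Kesten--Stigum theorem (see \cite{AH}, and \cite{BBC} for recent general results). Our use of the zero--one law adapts the familiar argument for extinction or explosion. Reading time from the workload, and obtaining the random factor from the surviving excursion by a shift of index, come from \cite{RFZ,LWCL}. A matrix form of \eqref{eq-work} appears in \cite{LWCL} as a consistency check.

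One convention requires attention. Both \cite{RFZ} and \cite{LWCL} describe a random gating index as drawn once per visit, but their proofs use the branching property, in which polled customers reproduce independently. We prove the theorems for the model with that property, in which each polled customer has an independent index. The two descriptions coincide for deterministic indexes. In every other case the once-per-visit version of Theorem \ref{thm-instants} is false (Proposition \ref{pro-shared}).

Section \ref{sec-model} sets out the model. Section \ref{sec-mtbp} states a convergence criterion for branching processes, and Section \ref{sec-branch} connects it with the network. The main results are in Section \ref{sec-fluid}. The auxiliary statements are proved in Section \ref{sec-lemmas} and the theorems in Section \ref{sec-theorems}. Section \ref{sec-variants}, which the main proof does not use, examines two variants of the model, and Section \ref{sec-conclude} concludes.

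\section{Model description}\label{sec-model}

One server visits $Q_1,\dots,Q_N$ cyclically, where $N\ge2$. External arrivals to $Q_i$ form a Poisson process $E_i(\cdot)$ of rate $\lambda_i>0$ (for zero rates see Section \ref{sec-zero}). Service times at $Q_i$ are copies of a positive random variable $B_i$ with finite mean $1/\mu_i$. A customer served at $Q_i$ moves to $Q_j$ with probability $p_{i,j}$ and departs with probability $p_{i,0}$. Neither the server nor the customers need time to move. The network starts empty. Whenever it empties, the server completes the cycle and waits in front of $Q_1$ for the next arrival.

We describe the discipline by labels. When the server polls $Q_i$, each customer there receives as label an independent copy of the gating index $\kappa_i\in\{0,1,\dots,\infty\}$. We exclude queues that are never served, so $\P(\kappa_i\ge1)>0$. Customers with a positive label are served in order of arrival. Everyone who joins $Q_i$ during or at the end of the service of a customer with label $k$ receives label $k-1$, where $\infty-1=\infty$. This includes the served customer, if routed back to $Q_i$. The visit ends when no positive label is left in $Q_i$. Thus $\kappa_i\equiv k$ is $k$-gated service, with $k=1$ gated and $k=\infty$ exhaustive. All arrival processes, service times, routing decisions and initial labels are independent.

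Put $\bm\lambda=(\lambda_1,\dots,\lambda_N)$ and $\mb P=(p_{i,j})_{i,j=1}^N$. As in \cite{LWCL}, the traffic equation $\bm\gamma=\bm\lambda+\bm\gamma\mb P$ is taken to have a unique solution. Equivalently, $\mb I-\mb P$ is invertible, or $\mb P^n\to0$. The loads are $\rho_i=\gamma_i/\mu_i$ and $\rho=\sum_i\rho_i$. The following assumptions are in force throughout.

\begin{assumption}\label{ass-load}
$\rho_i<1$ for every $i$, and $\rho>1$.
\end{assumption}

\begin{assumption}\label{ass-moment}
$\E B_i\log B_i<\infty$ for every $i$.
\end{assumption}

Let $\mb X(t)=(X_1,\dots,X_N)(t)$ be the vector of queue lengths at time $t$. We use the following notation.
\begin{enumerate}
\item $\N=\{0,1,\dots\}$. Vectors are rows, $\mb e_i$ is the $i$th unit vector, $\mb 1=(1,\dots,1)$ and $|\mb x|=\sum_i|x_i|$. Inequalities between vectors hold in every coordinate.
\item $\mb x^{\mb y}=\prod_ix_i^{y_i}$ and $\binom{\mb k}{\mb l}=\prod_i\binom{k_i}{l_i}$.
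\item $\operatorname{frac}(x)=x-\lfloor x\rfloor$.
\end{enumerate}

\section{Multi-type branching process}\label{sec-mtbp}

Let $\{\mb Z_n\}_{n\in\N}$ be an $N$-type Galton--Watson process without immigration. Denote its finite mean matrix by $\mb M$ and its extinction probability from $\mb Z_0=\mb e_i$ by $q_i$, and put $\mb q=(q_1,\dots,q_N)$. The following elementary criterion is proved in Section \ref{sec-lemmas}.

\begin{pro}\label{pro-gw}
Suppose that, for some $\theta>1$,
\begin{itemize}
\item[(a)] $\theta^{-n}\mb M^n\to\mb u^\top\mb v$, where $\mb u>\mb0$, $\mb v\ge\mb0$ and $\mb v\mb u^\top=1$;
\item[(b)] $\sum_n\theta^{-n}\E|\mb Z_{n+1}-\mb Z_n\mb M|<\infty$ for every fixed initial state;
\item[(c)] $q_i>0$ for every $i$.
\end{itemize}
Then, from every initial state, $\theta^{-n}\mb Z_n\to W\mb v$ almost surely (a.s.) for a finite random variable $W\ge0$. The event $\{W>0\}$ coincides a.s.\ with survival, and $W$ has no atom in $(0,\infty)$.
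\end{pro}

We write $\xi_i$ for the limit $W$ when $\mb Z_0=\mb e_i$.

\section{Branching property of the multi-gated polling network}\label{sec-branch}

Let $t^{(n)}$ be the time at which the server comes to stand before $Q_1$ for the $n$th time, with $t^{(1)}=0$. Let $t_i^{(n)}$ be the start of the following visit to $Q_i$, and put $t_{N+1}^{(n)}=t^{(n+1)}$. If $\mb X(t^{(n)})=\mb0$, then $t_1^{(n)}$ is the next arrival time. Otherwise $t_1^{(n)}=t^{(n)}$.

We say that a service \emph{produces} the customers who arrive during it, together with the served customer if he stays in the network. Counted by queue, the products of the services at $Q_i$ are independent copies of a random vector $\mb U_i\in\N^N$. Regard them as children of the customer served. A label depends only on the customer's own family, so the families of different polled customers evolve independently. This is the branching property of \cite{Resing}.

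Consequently, until it hits $\mb0$, the sequence $\mb X(t^{(n)})$ evolves as a Galton--Watson process $\{\mb Z_n\}$. Its offspring vector $\mb L_i$ is the state at the end of a cycle begun in state $\mb e_i$. From $\mb 0$ the sequence moves to a state with law $G$, where
\[
G(\mb k)=\sum_{i=1}^N\frac{\lambda_i}{|\bm\lambda|}\P(\mb L_i=\mb k).
\]
Put $q_G=\sum_{\mb k}G(\mb k)\mb q^{\mb k}$. We need some deterministic quantities as well.

\begin{itemize}
\item Let $\mb p_i=(p_{i,1},\dots,p_{i,N})-\mb e_i$. The drift during service at $Q_i$ is
\[
\mb d_i=\bm\lambda+\mu_i\mb p_i,\qquad\text{so that}\qquad \E\mb U_i=\mb e_i+\mb d_i/\mu_i .
\]
\item Let $\bar{\mb c}^\top=(\mb I-\mb P)^{-1}(1/\mu_1,\dots,1/\mu_N)^\top$. Thus $\bar c_i>0$ is the mean total service time of a customer entering at $Q_i$. Since $\bm\lambda\bar{\mb c}^\top=\rho$ and $\mb p_i\bar{\mb c}^\top=-1/\mu_i$,
\begin{equation}\label{eq-work}
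\mb d_i\bar{\mb c}^\top=\rho-1,\qquad i=1,\dots,N.
\end{equation}
\item The $i$th coordinate of $\E\mb U_i$ is $r_i=\lambda_i/\mu_i+p_{i,i}$. We have $r_i<1$, because $\lambda_i\le\gamma_i(1-p_{i,i})<\mu_i(1-p_{i,i})$. With $r_i^\infty=0$, put
\[
s_i(k)=\frac{1-r_i^k}{1-r_i},\qquad t_i=\frac{\E s_i(\kappa_i)}{\mu_i}>0.
\]
The function $s_i$ is bounded, $s_i(0)=0$, and $s_i(k)=1+r_is_i(k-1)$ for $1\le k\le\infty$.
\item Let $\mb M_i=\mb I+t_i\mb e_i^\top\mb d_i$, so that $\mb x\mb M_i=\mb x+x_it_i\mb d_i$, and let $\mb M=\mb M_1\cdots\mb M_N$. These are the matrices of \cite{LWCL}.
\end{itemize}

The first lemma is the key estimate. It also shows that $\mb M$ is the mean matrix of $\{\mb Z_n\}$. Put $\varepsilon(h)=\sum_j\E\big[|\mb U_j|;\,|\mb U_j|>h\big]$.

\begin{lem}\label{lem-visit}
A visit to $Q_i$ begun in state $\mb x$ is a.s.\ finite. It ends in a state $\mb x\mb M_i+\bm\Delta$, where $\E\bm\Delta=\mb0$ and
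\begin{equation}\label{eq-bound}
\E|\bm\Delta|\le C\big(h\sqrt{|\mb x|}+|\mb x|\,\varepsilon(h)\big)\qquad\text{for all }h\ge1.
\end{equation}
The constant $C$ depends only on the model. Moreover, $\sum_{n\ge0}\varepsilon(a^n)<\infty$ for every $a>1$.
\end{lem}

\begin{lem}\label{lem-matrix}
The spectral radius $\theta$ of $\mb M$ exceeds $1$, and $\theta^{-n}\mb M^n\to\mb u^\top\mb v$. Here $\mb u>\mb0$ and $\mb v\ge\mb0$ are right and left eigenvectors for $\theta$ with $\mb v\mb u^\top=1$. For $i=1,\dots,N+1$ define
\begin{equation}\label{eq-constants}
\alpha=\frac{\mb v\bar{\mb c}^\top}{\rho-1},\qquad
\bar{\mb a}_i=\frac{\mb v\mb M_1\cdots\mb M_{i-1}}{\alpha},\qquad
\bar b_i=\frac{\bar{\mb a}_i\bar{\mb c}^\top}{\rho-1}.
\end{equation}
Then $\bar{\mb a}_i\ge\mb0$, $\bar{\mb a}_{N+1}=\theta\bar{\mb a}_1$, $\bar b_1=1$, $\bar b_{N+1}=\theta$ and, for $i\le N$,
\begin{equation}\label{eq-rec}
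\bar b_{i+1}-\bar b_i=\bar a_{i,i}t_i>0,\qquad
\bar{\mb a}_{i+1}=\bar{\mb a}_i+(\bar b_{i+1}-\bar b_i)\mb d_i .
\end{equation}
\end{lem}

Together the two lemmas determine the growth of the network.

\begin{pro}\label{pro-growth}
The process $\{\mb Z_n\}$ satisfies the hypotheses of Proposition \ref{pro-gw}, and $q_G<1$. There are an a.s.\ finite index $\nu$ and a random variable $W_*\in(0,\infty)$ such that the server never idles after $t^{(\nu)}$ and
\begin{equation}\label{eq-growth}
\theta^{-m}\mb X(t_i^{(\nu+m)})\to\alpha W_*\bar{\mb a}_i\quad\text{a.s. as }m\to\infty,\qquad i=1,\dots,N+1.
\end{equation}
The law of $W_*$ is that of $W$ given $W>0$, when $\mb Z_0$ has law $G$. It has no atoms.
\end{pro}

\section{Fluid limit}\label{sec-fluid}

For $n\in\N$, let
\[
\eta_n=\min\{k:t^{(k)}\ge\theta^n\},\qquad \bar{\mb X}^{(n)}(t)=\theta^{-n}\mb X(\theta^nt),\quad t\ge0.
\]

\begin{thm}\label{thm-instants}
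For the model of Section \ref{sec-model}, under Assumptions \ref{ass-load} and \ref{ass-moment}, there is a random variable $\xi\in[1,\theta)$ such that, for all $k\in\Z$ and $i=1,\dots,N+1$,
\begin{equation}\label{eq-instants}
\frac{t_i^{(\eta_n+k)}}{\theta^n}\to\xi\theta^k\bar b_i
\quad\text{and}\quad
\frac{\mb X(t_i^{(\eta_n+k)})}{\theta^n}\to\xi\theta^k\bar{\mb a}_i
\quad\text{a.s. as }n\to\infty.
\end{equation}
The constants $\bar b_i>0$ and $\bar{\mb a}_i\ge\mb0$ satisfy $\bar b_1=1$, $\bar{\mb a}_1=\mb v/\alpha$ and, for $i\le N$,
\begin{align}
\bar b_{i+1}&=\bar b_i+\Big[\frac{v_i}{\alpha}+\lambda_i(\bar b_i-\bar b_1)+\sum_{j=1}^{i-1}p_{j,i}\mu_j(\bar b_{j+1}-\bar b_j)\Big]t_i,\label{eq-b}\\
\bar{\mb a}_{i+1}&=\bar{\mb a}_i+(\bar b_{i+1}-\bar b_i)(\bm\lambda+\mu_i\mb p_i).\label{eq-a}
\end{align}
For $x\in[1,\theta)$,
\begin{align}
\P(\xi\ge x)={}&\frac1{1-q_G}\sum_{|\mb k|\ge1}G(\mb k)\sum_{\substack{\mb l\le\mb k\\|\mb l|\ge1}}\binom{\mb k}{\mb l}(\mb1-\mb q)^{\mb l}\mb q^{\mb k-\mb l}\nonumber\\
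&\times\P\Big(\operatorname{frac}\Big(\log_\theta\Big(\alpha\sum_{i=1}^N\sum_{j=1}^{l_i}\xi_i^{(j)}\Big)\Big)\ge\log_\theta x\Big),\label{eq-law}
\end{align}
where $\mb k,\mb l\in\N^N$, the $\xi_i^{(j)}$ are independent, and $\xi_i^{(j)}$ has the law of $\xi_i$ given $\xi_i>0$.
\end{thm}

\begin{thm}\label{thm-path}
Under the same hypotheses, a.s.,
\[
\bar{\mb X}^{(n)}(\cdot)\to\xi\bar{\mb X}(\cdot/\xi)\quad\text{uniformly on compact subsets of }[0,\infty).
\]
Here $\bar{\mb X}:[0,\infty)\to[0,\infty)^N$ is the continuous deterministic function with $\bar{\mb X}(0)=\mb0$ and
\begin{equation}\label{eq-fluid}
\bar{\mb X}(t)=\theta^k\bar{\mb a}_i+(t-\theta^k\bar b_i)(\bm\lambda+\mu_i\mb p_i),\qquad t\in[\theta^k\bar b_i,\theta^k\bar b_{i+1}),
\end{equation}
for $k\in\Z$ and $i=1,\dots,N$.
\end{thm}

These are Theorems 5.1 and 5.2 of \cite{LWCL}, with two points made explicit as in \cite{RFZ}. Negative $k$ are included, since they are needed to define $\bar{\mb X}$ on $(0,1)$, and the $\xi_i^{(j)}$ are conditioned to be positive. Adding the coordinates in \eqref{eq-fluid} gives the corollary stated in \cite{LWCL}.

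\begin{cor}
On $[\theta^k\bar b_i,\theta^k\bar b_{i+1})$, the total fluid population $|\bar{\mb X}(\cdot)|$ has slope $|\bm\lambda|-p_{i,0}\mu_i$.
\end{cor}

\section{Proof of the lemmas and propositions}\label{sec-lemmas}

We first recall two textbook results.
\begin{itemize}
\item \emph{Perron's theorem} \cite{Seneta}. Let $\mb A$ be a nonnegative square matrix, some power of which has only positive entries. Then its spectral radius $\theta$ is positive and $\theta^{-n}\mb A^n\to\mb u^\top\mb v$, where $\mb u,\mb v>\mb0$ are right and left eigenvectors for $\theta$ with $\mb v\mb u^\top=1$.
\item \emph{L\'evy's zero--one law} \cite{Durrett}. If $(\mathcal F_n)$ is a filtration and $F\in\sigma(\bigcup_n\mathcal F_n)$, then $\P(F\mid\mathcal F_n)$ converges a.s.\ to the indicator of $F$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{pro-gw}]
(1) \textbf{Convergence.} Put $\mb D_m=\mb Z_{m+1}-\mb Z_m\mb M$, which has mean zero. Then
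\[
\theta^{-n}\mb Z_n=\mb Z_0(\mb M/\theta)^n+\sum_{m<n}\theta^{-m-1}\mb D_m(\mb M/\theta)^{n-1-m}.
\]
By (b), $\sum_m\theta^{-m}|\mb D_m|$ is integrable, hence a.s.\ finite. By (a) and dominated convergence for series, $\theta^{-n}\mb Z_n\to W\mb v$ a.s., where
\[
W=\Big(\mb Z_0+\sum_{m\ge0}\theta^{-m-1}\mb D_m\Big)\mb u^\top,\qquad \E W=\mb Z_0\mb u^\top.
\]
As $W=\lim\theta^{-n}\mb Z_n\mb u^\top$, we have $W\ge0$, and $W=0$ on extinction.

(2) \textbf{Positivity and absence of atoms.} We have $\E\xi_i=u_i>0$ and $\P(\xi_i=0)\ge q_i>0$. So no $\xi_i$ is constant, and
\[
\delta:=\max_i\sup_y\P(\xi_i=y)<1.
\]
Fix $w\ge0$. Given $\mathcal F_n=\sigma(\mb Z_0,\dots,\mb Z_n)$, the variable $\theta^nW$ is a sum of independent terms, with one copy of $\xi_i$ for each type-$i$ particle of generation $n$. Conditioning on all terms but one gives $\P(W=w\mid\mathcal F_n)\le\delta$ on $\{\mb Z_n\ne\mb0\}$. By L\'evy's law, $W\ne w$ a.s.\ on survival. The cases $w=0$ and $w>0$ give the two remaining assertions.
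\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-visit}]
(1) \textbf{The counting identity.} Write $r=r_i$ and $s=s_i$. Let $\kappa^{(1)},\dots,\kappa^{(x_i)}$ be the initial labels and $\tau$ the number of services in the visit. For the $l$th service, let $k_l$ be the label of the customer served, $\mb U^{(l)}$ the vector produced, and $K_l$ the $i$th coordinate of $\mb U^{(l)}$. Extend the $\mb U^{(l)}$ to an infinite i.i.d.\ sequence, independent of the initial labels. Let $\mathcal G_l$ be generated by the initial labels and $\mb U^{(1)},\dots,\mb U^{(l)}$. The event $\{\tau\ge l\}$, and $k_l$ on that event, are determined by $\mathcal G_{l-1}$.

Every customer served was present initially or was produced earlier, so $\tau\wedge n\le x_i+\sum_{l\le\tau\wedge n}K_l$. Hence $\E(\tau\wedge n)\le x_i+r\E(\tau\wedge n)$, and
\begin{equation}\label{eq-tau}
\E\tau\le x_i/(1-r).
\end{equation}

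Consider the sum of $s(\text{label})$ over the customers in $Q_i$. It starts at $\sum_js(\kappa^{(j)})$ and ends at $0$. The $l$th service changes it by
\[
K_ls(k_l-1)-s(k_l)=s(k_l-1)(K_l-r)-1.
\]
Therefore
\[
\tau=\sum_{j\le x_i}s(\kappa^{(j)})+\sum_{l\le\tau}s(k_l-1)(K_l-r).
\]
The final state is $\mb x+\sum_{l\le\tau}(\mb U^{(l)}-\mb e_i)$. Since $\E\mb U_i-\mb e_i=\mb d_i/\mu_i$, it equals
\begin{equation}\label{eq-visit}
\mb x+\frac{\mb d_i}{\mu_i}\sum_{j\le x_i}s(\kappa^{(j)})+\mb R,
\end{equation}
where
\[
\mb R=\frac{\mb d_i}{\mu_i}\sum_{l\le\tau}s(k_l-1)(K_l-r)+\sum_{l\le\tau}(\mb U^{(l)}-\E\mb U_i).
\]

(2) \textbf{The bound \eqref{eq-bound}.} Each coordinate of $\mb R$ is a fixed linear combination of two sums of the form
\[
S=\sum_{l\ge1}H_l(Y_l-\E Y_l).
\]
Here $Y_l$ is a fixed coordinate of $\mb U^{(l)}$, and $H_l\in[0,1]$ is $\mathcal G_{l-1}$-measurable and vanishes for $l>\tau$. By \eqref{eq-tau} the series converges absolutely in $L^1$, so $\E S=0$. Split $Y_l$ into its parts on $\{Y_l\le h\}$ and on $\{Y_l>h\}$, and centre each part. The first parts contribute orthogonal terms, whose second moments add up to at most $h^2\E\tau$. For the second parts use the triangle inequality. This gives
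\[
\E|S|\le h\sqrt{\E\tau}+2\varepsilon(h)\,\E\tau .
\]
Thus $\mb R$ has mean zero and satisfies \eqref{eq-bound}. Finally,
\[
\bm\Delta-\mb R=\frac{\mb d_i}{\mu_i}\sum_{j\le x_i}\big(s(\kappa^{(j)})-\E s(\kappa_i)\big)
\]
is a sum of $x_i$ independent, bounded, centred terms. Its $L^1$ norm is at most a constant times $\sqrt{x_i}$.

(3) \textbf{Summability.} At most $1+\log_a^+y$ indexes $n\ge0$ satisfy $a^n<y$. So it suffices to check that $\E|\mb U_j|\log^+|\mb U_j|<\infty$. We have $|\mb U_j|\le1+\Pi$, where, given $B_j$, the variable $\Pi$ is Poisson with mean $b=|\bm\lambda|B_j$. The Poisson identity $\E[\Pi f(\Pi)\mid B_j]=b\,\E[f(\Pi+1)\mid B_j]$ and Jensen's inequality give
\[
\E[(1+\Pi)\log(1+\Pi)\mid B_j]\le b+b\,\E[\log(2+\Pi)\mid B_j]\le b+b\log(2+b).
\]
The right side is integrable by Assumption \ref{ass-moment}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-matrix}]
(1) \textbf{Powers of $\mb M$.} The matrix $\mb M_i$ differs from $\mb I$ only in row $i$. That row has diagonal entry $\E r_i^{\kappa_i}\ge0$, and its other entries $t_i(\lambda_j+\mu_ip_{i,j})$ are positive. Hence the last column of $\mb M_1\cdots\mb M_{N-1}$ is positive. It follows that the first $N-1$ columns of $\mb M$ are positive, while the last is either positive or zero.

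In the first case apply Perron's theorem to $\mb M$. In the second,
\[
\mb M^n=\begin{pmatrix}\mb A^n&0\\ \mb z\mb A^{n-1}&0\end{pmatrix}
\]
for a positive matrix $\mb A$ and a positive row $\mb z$. If $\mb u',\mb v'$ are the Perron vectors of $\mb A$, the required limit holds with $\mb u=(\mb u',\mb z\mb u'^\top/\theta)$ and $\mb v=(\mb v',0)$. In both cases $v_1>0$.

(2) \textbf{The constants.} By definition, $\bar{\mb a}_i\ge\mb0$, $\bar b_1=1$ and $\bar{\mb a}_{i+1}=\bar{\mb a}_i+\bar a_{i,i}t_i\mb d_i$. Multiplying the last relation by $\bar{\mb c}^\top$ and using \eqref{eq-work} gives the equalities in \eqref{eq-rec}. Also $\bar a_{1,1}=v_1/\alpha>0$, and $\bar a_{i,i}\ge\bar a_{1,1}t_1\lambda_i>0$ for $2\le i\le N$. Finally $\bar{\mb a}_{N+1}=\mb v\mb M/\alpha=\theta\bar{\mb a}_1$, so $\theta=\bar b_{N+1}>\bar b_1=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-growth}]
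(1) \textbf{The network stopped at $\mb0$.} Start a cycle in a fixed state $\mb Z_0$, and freeze the network if it empties. Let $\mb Z_{n,i}$ be the state at the start of the visit to $Q_i$ in cycle $n\ge0$, so that $\mb Z_{n,1}=\mb Z_n$ and $\mb Z_{n,N+1}=\mb Z_{n+1}$. Write
\begin{equation}\label{eq-linear}
\mb Z_{n,i+1}=\mb Z_{n,i}\mb M_i+\bm\Delta_{n,i}.
\end{equation}
By the two lemmas, $\E\mb Z_{n,i}=\mb Z_0\mb M^n\mb M_1\cdots\mb M_{i-1}=O(\theta^n)$. Apply \eqref{eq-bound} conditionally on $\mb Z_{n,i}$, with $h=\theta^{n/4}$, and use Jensen's inequality:
\begin{equation}\label{eq-summable}
\theta^{-n}\E|\bm\Delta_{n,i}|=O\big(\theta^{-n/4}+\varepsilon(\theta^{n/4})\big).
\end{equation}
The right side is summable in $n$. Since $\mb Z_{n+1}-\mb Z_n\mb M=\sum_i\bm\Delta_{n,i}\mb M_{i+1}\cdots\mb M_N$, hypothesis (b) of Proposition \ref{pro-gw} holds. Hypothesis (a) is in Lemma \ref{lem-matrix}. For (c), a lone customer needs an a.s.\ finite total service time because $\mb P^n\to0$, and with positive probability nobody arrives during that time.

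Thus $\theta^{-n}\mb Z_n\to W\mb v$ a.s. Summability in \eqref{eq-summable} also gives $\theta^{-n}\bm\Delta_{n,i}\to\mb0$ a.s. By \eqref{eq-linear} and induction on $i$,
\begin{equation}\label{eq-stopped}
\theta^{-n}\mb Z_{n,i}\to W\mb v\mb M_1\cdots\mb M_{i-1}=\alpha W\bar{\mb a}_i\quad\text{a.s.}
\end{equation}

(2) \textbf{Restarts.} Whenever $\mb X(t^{(n)})=\mb0$, an independent copy of the stopped network begins at $t^{(n+1)}$, with initial law $G$. It dies out with probability $q_G=\sum_i\lambda_iq_i/|\bm\lambda|$. This is less than $1$, since $\E\xi_i=u_i>0$ forces $q_i<1$. So a.s.\ some copy survives, and the first surviving copy has the law of one copy conditioned on survival, that is, on $W>0$. Let $\nu$ be the index of its first cycle and $W_*$ its limit variable. Then \eqref{eq-stopped} is \eqref{eq-growth}, and $W_*$ has no atoms by Proposition \ref{pro-gw}.
\end{proof}

\section{Proof of Theorems \ref{thm-instants} and \ref{thm-path}}\label{sec-theorems}

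Let $J(t)$ be the index of the queue in service at time $t$. Put $J(t)=0$ when the server idles, and $\mb d_0=\bm\lambda$.

\begin{lem}\label{lem-flow}
Almost surely, as $T\to\infty$,
\[
\sup_{t\le T}\Big|\mb X(t)-\int_0^t\mb d_{J(y)}\,dy\Big|=o(T).
\]
\end{lem}

\begin{proof}
Let $I_i(t)\le t$ be the time spent serving $Q_i$ up to time $t$. Let $\mb V_i(y)$ be the net change of $\mb X$ caused by service completions at $Q_i$ during its first $y$ units of service. With $\mb E=(E_1,\dots,E_N)$,
\[
\mb X(t)-\int_0^t\mb d_{J(y)}\,dy=\big[\mb E(t)-\bm\lambda t\big]+\sum_{i=1}^N\big[\mb V_i(I_i(t))-\mu_i\mb p_iI_i(t)\big].
\]
Each $\mb V_i$ is a renewal reward process with mean spacing $1/\mu_i$ and bounded rewards of mean $\mb p_i$. By the strong law, $\mb V_i(y)-\mu_i\mb p_iy$ and $\mb E(y)-\bm\lambda y$ are $o(y)$ a.s. They are locally bounded, so the suprema of their norms over $[0,T]$ are $o(T)$.
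\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-instants}]
(1) \textbf{Polling instants.} The total idle time is finite, so Lemma \ref{lem-flow} and \eqref{eq-work} give $\mb X(t)\bar{\mb c}^\top/t\to\rho-1$ a.s. Also $t_i^{(\nu+m)}\to\infty$, by \eqref{eq-growth} and $|\mb X(t)|\le|\mb E(t)|$. Multiplying \eqref{eq-growth} by $\bar{\mb c}^\top/(\rho-1)$ therefore yields
\begin{equation}\label{eq-times}
\theta^{-m}t_i^{(\nu+m)}\to\alpha W_*\bar b_i\quad\text{a.s.},\qquad i=1,\dots,N+1.
\end{equation}

(2) \textbf{The limits \eqref{eq-instants}.} Write $\alpha W_*=\theta^{n_0}\xi$ with $n_0\in\Z$ and $\xi\in[1,\theta)$. Since $W_*$ has no atoms, $\xi>1$ a.s. Put $j_n=\nu+n-n_0$. Taking $m=n-n_0+k$ in \eqref{eq-growth} and \eqref{eq-times} gives \eqref{eq-instants} with $j_n$ in place of $\eta_n$. In particular, since $t^{(j)}=t_1^{(j)}$ for $j\ge\nu$,
\[
\theta^{-n}t^{(j_n-1)}\to\xi/\theta<1,\qquad \theta^{-n}t^{(j_n)}\to\xi>1.
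\]
Hence $\eta_n=j_n$ for all large $n$, and \eqref{eq-instants} follows.

(3) \textbf{Equations \eqref{eq-b}--\eqref{eq-law}.} Equation \eqref{eq-a} is contained in \eqref{eq-rec}. Iterating it gives
\[
\bar a_{i,i}=\frac{v_i}{\alpha}+\sum_{j<i}(\bar b_{j+1}-\bar b_j)(\lambda_i+\mu_jp_{j,i}),
\]
so the first equality in \eqref{eq-rec} is \eqref{eq-b}.

Given $\mb Z_0=\mb k$, the variable $W$ is a sum of independent terms, $k_i$ of which are copies of $\xi_i$. A copy of $\xi_i$ is positive with probability $1-q_i$. Thus, with probability $\binom{\mb k}{\mb l}(\mb1-\mb q)^{\mb l}\mb q^{\mb k-\mb l}$, exactly $l_i$ terms of each type $i$ are positive, and then $W$ is distributed as $\sum_i\sum_{j\le l_i}\xi_i^{(j)}$. To obtain the law of $W_*$, average over $G$, omit $\mb l=\mb0$, and divide by $1-q_G$. Since $\log_\theta\xi=\operatorname{frac}(\log_\theta(\alpha W_*))$, this proves \eqref{eq-law}.
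\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-path}]
The intervals $[\theta^k\bar b_i,\theta^k\bar b_{i+1})$ partition $(0,\infty)$. Put $\bar J(y)=i$ on such an interval. By Lemma \ref{lem-matrix}, the function \eqref{eq-fluid} interpolates linearly between the values $\theta^k\bar{\mb a}_i\ge\mb0$ at the points $\theta^k\bar b_i$. These values tend to $\mb0$ as $k\to-\infty$. So $\bar{\mb X}$ is nonnegative and continuous, and
\[
\xi\bar{\mb X}(t/\xi)=\int_0^t\mb d_{\bar J(y/\xi)}\,dy .
\]

Fix a sample path on which Lemma \ref{lem-flow} and all the limits \eqref{eq-instants} hold. If $\xi\theta^k\bar b_i<y<\xi\theta^k\bar b_{i+1}$, then $t_i^{(\eta_n+k)}<\theta^ny<t_{i+1}^{(\eta_n+k)}$ for all large $n$. Thus, for all but countably many $y>0$, we eventually have $J(\theta^ny)=\bar J(y/\xi)$. By Lemma \ref{lem-flow} and bounded convergence, for every $T>0$,
\[
\sup_{t\le T}\big|\bar{\mb X}^{(n)}(t)-\xi\bar{\mb X}(t/\xi)\big|
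\le\int_0^T\big|\mb d_{J(\theta^ny)}-\mb d_{\bar J(y/\xi)}\big|\,dy+o(1)\to0.\qedhere
\]
\end{proof}

\section{Discussion of gating indexes and arrival rates}\label{sec-variants}

\subsection{One gating index per visit}

If a random index is shared by all polled customers, their families are dependent and the index acts as a random environment. Polling models in a random environment are studied in \cite{MMPP,Vatutin}. The counting identity shows that Theorem \ref{thm-instants} does not extend to this case.

\begin{pro}\label{pro-shared}
Change the model of Section \ref{sec-model} so that all customers found at the $n$th visit to $Q_i$ receive the same label $\kappa_{i,n}$, where the $\kappa_{i,n}$ are independent copies of $\kappa_i$. Keep the constants of Lemma \ref{lem-matrix}. If some $\kappa_i$ is not a.s.\ constant, then a.s.\ there is no $\xi\in[1,\theta)$ for which the limits \eqref{eq-instants} hold for all $k\in\N$ and all $i$.
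\end{pro}

\begin{proof}
Formula \eqref{eq-visit} and the estimates for $\mb R$ hold for arbitrary initial labels. In particular, a visit to $Q_i$ begun in state $\mb x$ still ends with mean $\mb x\mb M_i$. Restarts add at most one customer per cycle and $\theta>1$, so $\E|\mb X(t_i^{(n)})|=O(\theta^n)$. Applying the argument for \eqref{eq-summable} to $\mb R$ gives, a.s.,
\begin{equation}\label{eq-shared}
\mb X(t_{i+1}^{(n)})-\mb X(t_i^{(n)})=X_i(t_i^{(n)})\,s_i(\kappa_{i,n})\,\mb d_i/\mu_i+o(\theta^n).
\end{equation}

Suppose that the limits \eqref{eq-instants} hold on such a path. After division by $\theta^n$, the times $t_1^{(\eta_n)}$, $t_1^{(\eta_{n+1})}$ and $t_1^{(\eta_n+2)}$ tend to $\xi$, $\theta\xi$ and $\theta^2\xi$. Hence $\eta_{n+1}=\eta_n+1$ eventually. So there is $\zeta>0$ with $\theta^{-n}\mb X(t_j^{(n)})\to\zeta\bar{\mb a}_j$ for every $j$. Since $\bar a_{i,i}>0$ and $\mb d_i\ne\mb0$, relation \eqref{eq-shared} forces $s_i(\kappa_{i,n})$ to converge for every $i$. But $s_i$ is injective, because $0<r_i<1$, and a non-degenerate i.i.d.\ sequence diverges a.s.
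\end{proof}

\subsection{Queues without external arrivals}\label{sec-zero}

Theorems \ref{thm-instants} and \ref{thm-path} remain true if some $\lambda_i$ vanish. First delete the queues with $\gamma_i=0$, which are always empty. At least two queues remain, by Assumption \ref{ass-load}. Only the proof of Lemma \ref{lem-matrix} has to change.

Draw an arrow $i\to j$ if $(\mb M_i)_{i,j}>0$, and call it \emph{closing} if $j\le i$. Then $(\mb M^n)_{i,j}>0$ exactly when some path from $i$ to $j$ contains $n$ closing arrows and ends with one of them. A queue $a$ with $\lambda_a>0$ receives an arrow from every other queue, and every queue is reached from such an $a$ by routing. So the graph is strongly connected, and it contains a cycle $a\to b\to a$ with $b\ne a$. This cycle has exactly one closing arrow. By going round it repeatedly, we see that each nonzero column of $\mb M$ is positive in $\mb M^n$ for all large $n$.

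The block argument in the proof of Lemma \ref{lem-matrix} now applies, with $\mb A$ indexed by the nonzero columns. We still have $\theta-1=\sum_i\bar a_{i,i}t_i>0$, because $\bar a_{i,i}\ge v_i/\alpha$. The strict inequality in \eqref{eq-rec} is not otherwise used in proving the two theorems.

\section{Conclusions and Further Research}\label{sec-conclude}

For multi-gated service with the branching property, the fluid limit of \cite{LWCL} follows from an $L^1$ estimate for one visit, a linear recursion and the balance of flows. Taking $\mb P=0$ gives the corresponding theorem of \cite{RFZ}, with the same convention on gating indexes.

Two directions seem natural. One is to treat switch-over times as additional error terms in \eqref{eq-linear}. The other is to describe the long-run behaviour of the network with shared gating indexes, where \eqref{eq-visit} suggests that products of random matrices take the place of the powers of $\mb M$.

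\begin{thebibliography}{99}

\bibitem{BMW} M.A.A. Boon, R.D. van der Mei, E.M.M. Winands, Applications of polling systems, Surv. Oper. Res. Manag. Sci. 16 (2011) 67--82.

\bibitem{LS} H. Levy, M. Sidi, Polling systems: applications, modeling, and optimization, IEEE Trans. Commun. 38 (1990) 1750--1760.

\bibitem{SLF} M. Sidi, H. Levy, S.W. Fuhrmann, A queueing network with a single cyclically roving server, Queueing Syst. 11 (1992) 121--144.

\bibitem{Resing} J.A.C. Resing, Polling systems and multitype branching processes, Queueing Syst. 13 (1993) 409--426.

\bibitem{Mei} R.D. van der Mei, Towards a unifying theory on branching-type polling systems in heavy traffic, Queueing Syst. 57 (2007) 29--46.

\bibitem{CPR} E.G. Coffman, A.A. Puhalskii, M.I. Reiman, Polling systems with zero switchover times: a heavy-traffic averaging principle, Ann. Appl. Probab. 5 (1995) 681--719.

\bibitem{RFZ} M. Remerova, S. Foss, B. Zwart, Random fluid limit of an overloaded polling model, Adv. Appl. Probab. 46 (2014) 76--101; arXiv:1301.4362.

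\bibitem{LWCL} Z. Liu, Y. Wang, Y. Chu, Y. Li, Asymptotic properties of a branching-type overloaded polling network, arXiv:1701.04184 (2017).

\bibitem{WLCL} Y. Wang, Z. Liu, Y. Chu, Y. Li, An asymptotic property of branching-type overloaded polling networks, Open Math. 17 (2019) 1476--1489.

\bibitem{KS} H. Kesten, B.P. Stigum, A limit theorem for multidimensional Galton--Watson processes, Ann. Math. Statist. 37 (1966) 1211--1223.

\bibitem{AH} S. Asmussen, H. Hering, Branching Processes, Birkh\"auser, Boston, 1983.

\bibitem{BBC} V. Bansaye, T. Berah, B. Cloez, Strong law of large numbers and $L\log L$ condition for supercritical branching processes, arXiv:2503.03324 (2025).

\bibitem{Seneta} E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, New York, 1981.

\bibitem{Durrett} R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press, Cambridge, 2019.

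\bibitem{MMPP} I. MacPhee, M. Menshikov, D. Petritis, S. Popov, Polling systems with parameter regeneration, the general case, arXiv:0803.0625 (2008).

\bibitem{Vatutin} V. Vatutin, Polling systems and multitype branching processes in random environment counted by random characteristics, arXiv:0910.0943 (2009).

\end{thebibliography}

\end{document}
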